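\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sgn}{sgn}

\title{Synchronization and Balancing around Simple Closed Curves with Control Saturation: Asymptotically Minimum Time in Narrow Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit-speed unicycles are to form a prescribed phase pattern on a simple closed $C^3$ curve of length $\Gamma$ and curvature $\kappa$, while staying within distance $\delta$ of it and turning at rate at most $U\ge\max|\kappa|$. We consider the initial states of Hegde and Jain, and any directed, time-varying network that relays information between all pairs of agents within a fixed time. For every $\delta>0$, we give a distributed hybrid law that reaches any pattern exactly and in finite time. As $\delta\to0$, this time is $\Gamma(D+o(1))/((G+H)\delta)$, and no control, even a centralized one, improves the leading term. Here $D$ is the initial spread of the phase errors, $H=\oint\max\{|\kappa|,U/3\}\,ds$, and $G$ equals $\oint|\kappa|\,ds$ less an explicit correction for arcs on which $|\kappa|=U$. In narrow corridors, the law also spaces initially separated, cyclically labelled agents evenly without collisions. If the corridor is narrow and $U>\max|\kappa|$, it extends to every initial state from which the task is feasible.
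\end{abstract}

\section{Introduction}\label{sec1}

Vehicles that patrol a boundary at a common cruising speed can change their spacing only by flying paths of different lengths. Two constraints limit how different these lengths can be: the vehicles must remain in a corridor around the boundary, and their turn rates are bounded. One would like to know whether every spacing can still be reached, and how long this must take.

Phase patterns of unit-speed unicycles were stabilized on circles in \cite{sepulchre} and on a class of convex loops in \cite{paley}. Jain and Ghose \cite{jain} added trajectory constraints for circles by means of the barrier Lyapunov functions of \cite{tee}. Our starting point is the extension of that work by Hegde and Jain \cite{hegde}. Their Theorem~1 concerns simple closed polar curves and a turn-rate limit at least equal to the largest curvature. It asserts asymptotic synchronization on connected undirected graphs, asymptotic balancing on connected circulant graphs, and confinement to the corridor. It gives no convergence time. Its phase assertions also fail for some of the initial states that it allows, because sinusoidal coupling has unwanted equilibria \cite{sarlette}; see Example~\ref{ex1}.

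Later work treats circles with non-concentric boundaries, using speed as a second input \cite{singh}. At constant speed, vehicles can be coordinated by changing the radius of the tracked circle \cite{marina}. Vela Calcerrada \emph{et al.} \cite{vela} recently developed this idea for ellipses in a bounded airspace, with asymptotic convergence on undirected trees and local results on graphs with cycles. Weaving about a path is another known way to lose ground \cite{xu}. Results on optimal time are available for different tasks: rendezvous of first-order agents \cite{notarstefano} and, under additional conditions, simultaneous arrival of Dubins vehicles at target points \cite{xiao}. The lengths attainable by curvature-bounded paths in the free plane are studied in \cite{chen}. To our knowledge, the least time needed to form a pattern inside a corridor has not been determined, even for a circle.

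\emph{Contributions:} We keep the vehicle model, corridor, saturation limit and initial states of \cite[Theorem~1]{hegde}. Theorem~\ref{main} allows every simple closed $C^3$ curve, every pattern, and every directed, time-varying network that connects all ordered pairs of agents within a bounded time. It replaces asymptotic convergence by exact convergence in finite time, using a hybrid controller. It also determines the minimum time to leading order as the corridor narrows, and shows that this controller attains it. The optimal constant has a simple interpretation: an agent that must lose ground should keep to the outer wall where the curvature exceeds one third of its turn-rate limit, and should weave across the corridor elsewhere. It follows that laws which keep the heading tangent to the curve at a tracking point, as in \cite{hegde}, miss the optimal constant on every non-convex curve. We further give a continuous law for undirected graphs, without an optimality claim, and narrow-corridor results on collisions and on the largest set of initial states.

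\emph{Paper Structure:} Section~\ref{sec2} sets up the problem and proves an inequality for the double integrator. Section~\ref{sec3} finds how much phase one agent can gain or lose in a lap. Section~\ref{sec4} contains the control laws and the main theorem. Section~\ref{sec5} treats separation and initial conditions, Section~\ref{sec6} evaluates the optimal time in examples, and Section~\ref{sec7} lists what remains open.

\section{System Description and Background Results}\label{sec2}
This section fixes the notation and the assumptions, and solves a scalar problem that is used twice later.

\subsection{Preliminaries}
The plane is identified with $\mathbb C$, with $\langle z_1,z_2\rangle=\Re(\bar z_1z_2)$. Let $\mathcal C$ be a simple closed curve with a $\Gamma$-periodic arc-length parametrization $\rho:\mathbb R\to\mathbb C$ of class $C^3$. Write $\tau=\rho'={\rm e}^{i\mu}$ and $\kappa=\mu'$. By Hopf's Umlaufsatz \cite{tapp}, $\mu(s+\Gamma)=\mu(s)\pm2\pi$, so $\tau$ takes every direction in each lap. The corridor is
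\[
\mathcal B_\delta=\{z\in\mathbb C:\operatorname{dist}(z,\mathcal C)<\delta\}.
\]
For small $\delta$, each of its points is uniquely $\rho(s)+iy\tau(s)$ with $s\in\mathbb R/\Gamma\mathbb Z$ and $|y|<\delta$. Along a trajectory, $s$ is lifted continuously to $\mathbb R$.

For $\pmb x\in\mathbb R^N$, the \emph{spread} $\spr(\pmb x)$ is the length of the shortest arc of $\mathbb R/\Gamma\mathbb Z$ that contains all the $x_k$. If all the differences $x_k-x_k'$ lie in one interval of length $l$, then $|\spr(\pmb x)-\spr(\pmb x')|\le l$.

\subsection{System model}
The agents obey
\begin{equation}\label{model}
\dot r_k={\rm e}^{i\theta_k},\qquad\dot\theta_k=u_k,\qquad k=1,\dots,N,
\end{equation}
with measurable controls. A motion is \emph{admissible} if $|u_k(t)|\le U$ and $r_k(t)\in\mathcal B_\delta$ for all $k$ and all $t\ge0$. The following condition is in force throughout; without it no agent could follow $\mathcal C$.

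\begin{assumption}\label{as1}
$U\ge\max_s|\kappa(s)|$.
\end{assumption}

\begin{defn}
A state $(r,\theta)$ is \emph{aligned}, with coordinates $(\sigma,e)\in\mathbb R\times\mathbb C$, if
\[
r=\rho(\sigma)+e,\qquad{\rm e}^{i\theta}=\tau(\sigma),\qquad|e|<\delta.
\]
\end{defn}

The initial conditions allowed in \cite[Theorem~1]{hegde} are those in which every agent is aligned. As there, each agent knows one choice of its initial coordinates.

\begin{defn}
A \emph{pattern} is a vector $\pmb d\in\mathbb R^N$. It is \emph{reached at time $T$} if, for some $c\in\mathbb R$, we have $r_k(t)=\rho(t+c+d_k)$ for all $k$ and all $t\ge T$. The \emph{initial spread} is $D=\spr(\pmb\sigma(0)-\pmb d)$.
\end{defn}

The curve-phases $\psi_k=2\pi\sigma_k/\Gamma$ are synchronized in the pattern $\pmb d=\pmb0$. For $N\ge2$, they are balanced, meaning $\sum_k{\rm e}^{i\psi_k}=0$, in the pattern $d_k=k\Gamma/N$.

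Messages are delivered instantaneously, finitely many in each bounded time interval. The links may be one-way and may change with time.

\begin{assumption}\label{as2}
For some $T_c<\infty$, unknown to the agents, every agent is joined to every other by a time-ordered chain of messages sent during $[0,T_c]$.
\end{assumption}

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$. Unless stated otherwise, the bounds they stand for depend only on $\mathcal C$ and $U$.

\subsection{An inequality for the double integrator}

\begin{lem}\label{swing}
Let $|\nu|<V$ and $h=\max\{|\nu|,V/3\}$.
\begin{enumerate}
\item[i)] There is a periodic, piecewise quadratic $C^1$ function $P$ with $|P|\le1$, $\dot P^2\le2V$ and $|\ddot P+\nu|=V$ a.e., for which $\dot P^2/2-\nu P$ has mean $V/3$.
\item[ii)] If $y$ has a Lipschitz derivative on a compact interval $I$, with $|y|\le\delta$ and $|\ddot y+\nu|\le V$ a.e., then
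\[
\int_I\Big(\frac{\dot y^2}2-\nu y\Big)dt\le\delta h|I|+2\delta\max_I|\dot y|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
i) Call a \emph{swing} the motion from rest at $y_c-A$ to rest at $y_c+A$ that first accelerates at rate $V-\nu$ and then decelerates at rate $V+\nu$. The two stages take the fractions $(V+\nu)/(2V)$ and $(V-\nu)/(2V)$, respectively, of both the duration and the distance. The squared peak speed is $2A(V^2-\nu^2)/V$. The speed is linear in time on each stage, so $\dot y^2/2$ has mean $A(V^2-\nu^2)/(3V)$. The mean of $y-y_c$ is
\[
\frac{V+\nu}{2V}\Big(-A+\frac{A(V+\nu)}{3V}\Big)+\frac{V-\nu}{2V}\Big(A-\frac{A(V-\nu)}{3V}\Big)=-\frac{A\nu}{3V}.
\]
Hence the mean of $\dot y^2/2-\nu y$ over a swing is
\begin{equation}\label{swingmean}
AV/3-\nu y_c.
\end{equation}
Let one period of $P$ be the swing with $A=1$, $y_c=0$, followed by its time reversal.

ii) Put $\Lambda=\dot y^2/2-(\delta h+\nu y)$, and note that $\delta h+\nu y\ge0$. Thus $\Lambda\le0$ wherever $\dot y=0$. The set $\{\dot y\ne0\}$ has countably many components, and $y$ is monotone on each. At most two of them contain an end point of $I$, and each of these contributes at most $\delta\max|\dot y|$ to $\int_I\Lambda\,dt$.

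On any other component, $\dot y$ vanishes at both ends. Reversing time if necessary, suppose that $y$ increases there from $y_c-A$ to $y_c+A$, with speed $v(y)$. The contribution is
\[
\int_{y_c-A}^{y_c+A}\Big(\frac v2-\frac{\delta h+\nu y}{v}\Big)dy,
\]
and the integrand is increasing in $v$. Since $d(v^2/2)/dy\in[-(V+\nu),V-\nu]$, the speed $v$ is pointwise at most that of the swing with the same end points. By \eqref{swingmean}, the mean of $\Lambda$ over that swing is $AV/3-\nu y_c-\delta h$. This is nonpositive because $A+|y_c|\le\delta$.
\end{proof}

\section{Curvature Control and Curve-Phase Gain and Loss}\label{sec3}
This section describes the motions that preserve alignment, and then determines the shortest and longest laps among all admissible motions. The index $k$ is dropped when only one agent is involved.

\subsection{Aligned motion}
As observed in \cite{hegde}, the input $u=\kappa(\sigma)(1+\zeta)$ preserves the relation ${\rm e}^{i\theta}=\tau(\sigma)$, with
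\begin{equation}\label{aligned}
\dot\sigma=1+\zeta,\qquad\dot e=-\zeta\,\tau(\sigma).
\end{equation}
On a graph with neighbor sets $\mathcal N_k$, the law of \cite{hegde} is, before saturation,
\begin{equation}\label{old}
\zeta_k=K_{\mathcal C}\frac{\langle e_k,\tau(\sigma_k)\rangle}{\delta^2-|e_k|^2}-K\sum_{j\in\mathcal N_k}\sin(\psi_j-\psi_k),\qquad K_{\mathcal C}>0,
\end{equation}
with $K<0$ for synchronization and $K>0$ for balancing.

\begin{example}\label{ex1}
On a ring graph, start from $e_k=0$ and $\psi_k=2\pi k/N$. Then \eqref{old} gives $\zeta_k\equiv0$, so the agents never synchronize. Likewise, agents that start synchronized on $\mathcal C$ never balance. A different law is therefore needed to cover all aligned initial states.
\end{example}

We use two constant values of $\zeta$. With $\zeta=0$ the agent \emph{follows}: $\dot\sigma=1$ and $e$ is constant. With $\zeta=-1$ it \emph{goes straight}: $\sigma$ is constant and $\dot e=\tau(\sigma)$. Both respect the turn-rate limit.

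Given $|e'|<\delta$, a \emph{shift to $e'$} consists of following until $\tau(\sigma)$ points along $e'-e$, and then going straight for the time $|e'-e|$. It is empty if $e'=e$. A shift lasts at most $\Gamma+2\delta$, and it keeps $|e|<\delta$ because a disc is convex. Consider the quantity
\begin{equation}\label{w}
w=\sigma-|e|-t.
\end{equation}
Following leaves $w$ unchanged. A shift to $e'$ lowers it by
\begin{equation}\label{shiftcost}
|e'-e|+|e'|-|e|\in[0,2|e'|].
\end{equation}
In particular, a shift to $0$ leaves it unchanged. Going straight from $e=0$ for a time $l<\delta$ lowers $w$ by $2l$.

\subsection{Limits on the gain and loss in one lap}
A \emph{tight arc} is a connected component of $\{s\in\mathbb R/\Gamma\mathbb Z:|\kappa(s)|=U\}$ of positive length. It is a circular arc of radius $1/U$. There are at most countably many tight arcs, and their turning angles $\ell_1,\ell_2,\dots$ lie in $(0,2\pi]$ because $\mathcal C$ is simple. Define
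\begin{equation}\label{GH}
\kappa_T=\oint|\kappa|\,ds,\qquad G=\kappa_T-\sum_j\Big(\ell_j-2\sin\frac{\ell_j}2\Big),\qquad H=\oint\max\Big\{|\kappa|,\frac U3\Big\}ds.
\end{equation}
Then $0\le G\le\kappa_T\le H$. We have $G=\kappa_T$ if $U>\max|\kappa|$, and $G=0$ exactly when $\mathcal C$ is a circle of radius $1/U$.

For small $\delta$, write $r=\rho(s)+iy\tau(s)$ and let $\alpha=\theta-\mu(s)\in(-\pi,\pi]$ be the heading error. Then \eqref{model} takes the usual path-coordinate form
\begin{equation}\label{frenet}
\dot s=\frac{\cos\alpha}{1-\kappa y},\qquad\dot y=\sin\alpha,\qquad\dot\alpha=u-\kappa\dot s.
\end{equation}
A motion is \emph{forward} if $\cos\alpha(0)>0$.

\begin{lem}\label{coords}
Let $\delta$ be sufficiently small. Along every admissible motion, $\dot y^2\le12U\delta$ and $\cos\alpha$ never vanishes. If the motion is forward, then
\begin{equation}\label{expand}
\dot s=1+\kappa y-\frac{\dot y^2}{2}+O(\delta^2)=1+O(\delta),\qquad\ddot y=u-\kappa+O(\delta).
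\end{equation}
Every aligned state satisfies $|s-\sigma|\le2\delta$, for a suitable lift $s$, and $|\alpha|\le2U\delta$.
\end{lem}

\begin{proof}
Take $12U\delta<1$. Then $|\dot s|\le2$ and $|\ddot y|\le3U$. If $|\dot y(t)|=v$, then $y$ changes by at least $v^2/(6U)$ during the next $v/(3U)$ time units. Hence $v^2\le12U\delta<1$, and $\cos\alpha\ne0$. On a forward motion, $\cos\alpha=(1-\dot y^2)^{1/2}$, and \eqref{expand} follows from \eqref{frenet}. For an aligned state, the segment from $\rho(\sigma)$ to $r$ lies in $\mathcal B_\delta$, where $|\nabla s|=1/(1-\kappa y)\le2$. Thus $|s-\sigma|\le2\delta$ and $|\alpha|=|\mu(\sigma)-\mu(s)|\le2U\delta$.
\end{proof}

Fix $s_0$ outside the interiors of the tight arcs, or arbitrarily if $\mathcal C$ is itself a tight arc. A \emph{lap} is a time interval on which $s$ increases from one point of $s_0+\Gamma\mathbb Z$ to the next.

\begin{lem}\label{laps}
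The duration of each lap of a forward admissible motion satisfies
\[
\Gamma-(G+o(1))\delta\le T_{\rm lap}\le\Gamma+(H+o(1))\delta.
\]
\end{lem}

\begin{proof}
Integration of \eqref{expand} gives
\begin{equation}\label{lapid}
T_{\rm lap}-\Gamma=\int_{\rm lap}\Big(\frac{\dot y^2}2-\kappa y\Big)dt+O(\delta^2).
\end{equation}

\emph{Upper bound.} Divide the lap into $O(\delta^{-1/4})$ time intervals of length at most $\delta^{1/4}$. On each, let $\nu$ be the initial value of $\kappa(s(t))$. Then $\kappa-\nu=O(\delta^{1/4})$, so $|\ddot y+\nu|\le V:=U+C\delta^{1/4}$ for a constant $C>0$. Apply Lemma~\ref{swing}~ii) on each interval. Each boundary term is $O(\delta^{3/2})$ by Lemma~\ref{coords}. After summation, the integral in \eqref{lapid} is at most
\[
\delta\int_{\rm lap}\max\{|\kappa|,U/3\}\,dt+O(\delta^{5/4})=H\delta+O(\delta^{5/4}),
\]
where we used $dt=(1+O(\delta))\,ds$.

\emph{Lower bound.} By \eqref{lapid}, it suffices to show that $\int_{\rm lap}\kappa y\,dt\le(G+o(1))\delta$. Consider the passage over the $j$th tight arc. By reflection, assume that $\kappa=U$ on it. Let $z_0$ be its center and $R=1/U$, so that $|r-z_0|=R-y$. Set
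\[
q=\frac{R^2-|r-z_0|^2}{2R}=y-\frac{y^2}{2R}\le y.
\]
From \eqref{model},
\[
\ddot q=-U\big(1+u\langle r-z_0,i{\rm e}^{i\theta}\rangle\big)\le-U\big(1-U(R-y)\big)=-U^2y\le-U^2q.
\]
The passage lasts $\ell_j/U+O(\delta)$. After discarding a time $O(\delta)$ and moving the time origin, we may take it to be $[-t_1,t_1]$, with $Ut_1\le\ell_j/2\le\pi$ and $Ut_1=\ell_j/2+O(\delta)$. For $0\le t\le t_1$, variation of constants gives
\[
q(t)+q(-t)-2q(0)\cos Ut=\frac1U\int_{-t}^{t}\sin\big(U(t-|\xi|)\big)\,(\ddot q+U^2q)(\xi)\,d\xi\le0.
\]
Integrating over $[0,t_1]$ yields $U\int_{-t_1}^{t_1}q\,dt\le2q(0)\sin Ut_1\le2\delta\sin Ut_1$. Since $y=q+O(\delta^2)$, the passage contributes at most $2\delta\sin(\ell_j/2)+O(\delta^2)$ to $\int\kappa y\,dt$.

Use this estimate on the tight arcs with $j\le\delta^{-1/2}$, and use $\kappa y\le|\kappa|\delta$ elsewhere. The result is
\[
\int_{\rm lap}\kappa y\,dt\le\delta\Big(G+\sum_{j>\delta^{-1/2}}\ell_j\Big)+O(\delta^{3/2}).
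\]
The remaining sum tends to zero because $\sum_j\ell_j\le\kappa_T$.
\end{proof}

\subsection{Loops that attain the limits}
A \emph{loop} is a periodic admissible motion of one agent together with an aligned state on it, called its \emph{anchor}.

\begin{lem}\label{loops}
For every $\delta>0$, one can choose a \emph{slow} loop of period $\Gamma+a$ and a \emph{fast} loop of period $\Gamma-b$, with $a>0$ and $0\le b<\Gamma$, such that
\[
a=(H+o(1))\delta,\qquad b=(G+o(1))\delta,
\]
and $b=0$ if $G=0$. Started at its anchor $(\sigma^*,e^*)$ at time $0$, each loop stays within $o(1)$ of $\rho(\sigma^*+t)$ for one period.
\end{lem}

\begin{proof}
For any $\delta$, the curve $\mathcal C$ is a loop with $b=0$. Going straight from $e=0$ for the time $\delta/2$, shifting to $0$ and completing the circuit gives a loop with $a=\delta$. We use these loops when $\delta$ is not small, and we always use the first when $G=0$.

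Now fix a small $\epsilon>0$ and put $\lambda=\delta-\delta^2/\Gamma$. In the two constructions below, constants multiplying powers of $\lambda$ in error terms may depend on $\epsilon$.

\emph{Slow loop.} Let $\mathcal K=\{|\kappa|\ge U/3\}$. Choose finitely many disjoint closed intervals $I_j$ outside $\mathcal K$, and closed intervals $I_j'$ in their interiors, so that:
\begin{itemize}
\item the complement of $\mathcal K\cup\bigcup_jI'_j$ has measure at most $\epsilon$;
\item on $I_j$, the curvature is within $\epsilon$ of a constant $\nu_j$ with $|\nu_j|<U/3$.
\end{itemize}
Let $\chi_j$ be smooth, with values in $[0,1]$, supported in $I_j$ and equal to $1$ on $I_j'$. Let $Y$ be smooth, with $|Y|\le1$, equal to $-\sgn\kappa$ near $\mathcal K$ and to $0$ on each $I_j$. Take $P_j$ from Lemma~\ref{swing}~i) with $\nu=\nu_j$ and $V=U-2\epsilon$. Consider the closed path $\rho+iy\tau$, where
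\[
y(s)=\lambda Y(s)+\lambda\sum_j\chi_j(s)P_j(s/\sqrt\lambda).
\]
It lies in $\mathcal B_\delta$ because $|y|\le\lambda$. Its derivative is $\tau(1-\kappa y+iy')$, with $y'=O(\sqrt\lambda)$ and $y''=O(1)$. Its speed with respect to $s$ is therefore $1-\kappa y+y'^2/2+O(\lambda^2)$, and its curvature is $\kappa+y''+O(\lambda)$ a.e.

On $I_j$, this curvature equals
\[
(\kappa-\nu_j)+(1-\chi_j)\nu_j+\chi_j(\nu_j+\ddot P_j)+O(\sqrt\lambda),
\]
whose modulus is at most $\epsilon+V+O(\sqrt\lambda)$. On $\mathcal K$ the path is an outer parallel curve, and the modulus of its curvature is exactly $|\kappa|/(1+\lambda|\kappa|)\le U$. Elsewhere the modulus is at most $U/3+O(\lambda)$. The path is thus admissible for small $\lambda$. Any point with $y'=0$ serves as an anchor.

The function $y'^2/2-\kappa y$ equals $\lambda|\kappa|$ on $\mathcal K$. Its integral over $I'_j$ differs from $\lambda|I_j'|V/3$ by at most $\lambda\epsilon|I_j'|+O(\lambda^{3/2})$. On the remaining set, its modulus is at most $2U\lambda+O(\lambda^{3/2})$. Hence
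\[
|a-H\lambda|\le2(\Gamma+2U)\epsilon\lambda+O(\lambda^{3/2}).
\]

\emph{Fast loop.} Let $G>\epsilon$. Take a uniform grid of $n$ points on $\mathbb R/\Gamma\mathbb Z$, and replace each point interior to a tight arc by the two ends of that arc. Every resulting cell is either a tight arc or has length at most $\Gamma/n$. The increment $\Delta\tau$ over the $j$th tight arc has modulus $2\sin(\ell_j/2)$. Over a short cell $I$, its modulus is at least $\int_I|\kappa|\,ds-O(|I|/n)$, because $\tau'$ is Lipschitz. So $\sum|\Delta\tau|>G-\epsilon$ for large $n$. Every division point is a limit of points of $\mathcal O=\{|\kappa|<U\}$. We may therefore move the division points into $\mathcal O$ and keep this inequality.

On each cell, let $E_0$ be a constant unit vector with $\langle\Delta\tau,E_0\rangle=|\Delta\tau|$. Then $\oint\langle\tau',E_0\rangle ds>G-\epsilon$. Mollify $E_0$ on a sufficiently small scale and multiply it by a constant in $(0,1]$. This gives a smooth periodic $E$ with
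\[
|E|\le1,\qquad\operatorname{supp}E'\subset\mathcal O,\qquad\oint\langle\tau',E\rangle\,ds=G-\epsilon.
\]
The path $\rho+\lambda E$ lies in $\mathcal B_\delta$. Its curvature is $\kappa+O(\lambda)$ on the compact set $\operatorname{supp}E'$ and exactly $\kappa$ elsewhere, so it is admissible for small $\lambda$. The midpoint of a cell, where $E'=0$, serves as an anchor. Integration by parts shows that its length is
\[
\Gamma+\lambda\oint\langle\tau,E'\rangle\,ds+O(\lambda^2)=\Gamma-(G-\epsilon)\lambda+O(\lambda^2).
\]

Both paths are within $\lambda$ of $\rho(s)$ and have speed $1+O(\lambda)$ with respect to $s$. All the assertions follow on letting $\epsilon$ tend to zero sufficiently slowly with $\delta$.
\end{proof}

\section{Control Design}\label{sec4}
This section combines an agreement rule, which selects a common moving target, with a steering rule, which takes each agent to its place relative to that target. Agreement on an enclosing set by exchanging extreme values is an idea from \cite{notarstefano}; see also \cite{xiao}. Steering by concatenating stored maneuvers is in the spirit of \cite{frazzoli}. With the loops of Lemma~\ref{loops}, set
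\[
\beta=\frac b{a+b},\qquad\eta=\sqrt{\Gamma\delta},\qquad M=\lceil\Gamma/\eta\rceil,\qquad\mathcal J=[-\beta\Gamma,(1-\beta)\Gamma).
\]

\emph{Agreement rule.} Agent $k$ stores real numbers $\underline p_k^m$ and $\overline p_k^m$ for $m=0,\dots,M-1$. Both start at the representative of $\sigma_k(0)-d_k$ modulo $\Gamma$ in $[m\Gamma/M,\,m\Gamma/M+\Gamma)$, and both grow at unit rate. A message consists of the sender's $2M$ numbers. On hearing from agent $j$, agent $k$ sets
\[
\underline p_k^m\leftarrow\min\{\underline p_k^m,\underline p_j^m\},\qquad\overline p_k^m\leftarrow\max\{\overline p_k^m,\overline p_j^m\}
\]
for every $m$. Its \emph{target} is
\begin{equation}\label{target}
p_k=\underline p_k^m+\beta(\overline p_k^m-\underline p_k^m)-\eta,
\end{equation}
where $m$ is the least index minimizing $\overline p_k^m-\underline p_k^m$.

\emph{Steering rule.} Each agent moves in steps, which begin and end in aligned states. At the beginning of a step it evaluates its \emph{lead}
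\[
z_k=\sigma_k-|e_k|-d_k-p_k.
\]
If this is the first step, or if $p_k$ has jumped since the previous evaluation, the agent \emph{normalizes}: it adds to $\sigma_k$ the multiple of $\Gamma$ that puts $z_k$ in $\mathcal J$. It then carries out one of the following steps.
\begin{enumerate}
\item[S1)] If $z_k<0$: go to the anchor of the fast loop and fly that loop once.
\item[S2)] If $z_k\ge a+2\delta$: go to the anchor of the slow loop and fly that loop once.
\item[S3)] Otherwise: shift to $0$, go straight for the time $\frac12\min\{z_k,\delta\}$, shift to $0$ again, and follow for the time $\Gamma$.
\end{enumerate}
Going to an anchor $(\sigma^*,e^*)$ means shifting to $e^*$ and then following until $\sigma_k\equiv\sigma^*$ modulo $\Gamma$. This takes no time if the agent is already there. Each flight of a loop adds $\Gamma$ to $\sigma_k$. The only design data are $\mathcal C$, $U$, $\delta$ and the agent's own offset $d_k$.

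\begin{thm}\label{main}
Let $\mathcal C$ be a simple closed $C^3$ curve, let Assumptions~\ref{as1} and~\ref{as2} hold, and let $G$ and $H$ be given by \eqref{GH}. Consider any number of agents \eqref{model} with aligned initial states, and any pattern $\pmb d$, with initial spread $D$.
\begin{enumerate}
\item[i)] For every $\delta>0$, the motion generated by the agreement and steering rules is admissible.
\item[ii)] For every $\delta>0$, this motion reaches the pattern at a finite time $T$, bounded in terms of $\mathcal C$, $U$, $\delta$ and $T_c$ alone.
\item[iii)] As $\delta\to0$,
\[
T\le\frac{\Gamma\,(D+o(1))}{(G+H)\,\delta}.
\]
\item[iv)] If any admissible motion from the same initial states reaches the pattern at time $T'$, then, as $\delta\to0$,
\[
T'\ge\frac{\Gamma\,(D-o(1))}{(G+H)\,\delta}.
\]
\end{enumerate}
The terms $o(1)$ are uniform in $N$, $\pmb d$ and the initial states. The one in iii) may depend on $T_c$.
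\end{thm}

\begin{proof}
i) Every step consists of pieces shown in Section~\ref{sec3} to respect both constraints. A step lasts at least $\Gamma-b>0$ and at most $L:=3\Gamma+2\delta+a$. The motion is therefore defined for all $t\ge0$ and is admissible.

ii) By Assumption~\ref{as2}, after time $T_c$ the numbers $\underline p_k^m-t$ and $\overline p_k^m-t$ equal the minimum and the maximum of the initial values with index $m$. Hence $p_k=t+c$, with the same constant $c$ for all agents. Let $t_k\le T_c+L$ be the time of the last normalization of agent $k$, and let $z_k^0\in\mathcal J$ be its lead just afterwards. From $t_k$ on, $p_k=t+c$, so $z_k$ changes exactly as the quantity \eqref{w} does.

By \eqref{shiftcost}, the first step in a run of steps S1 changes $z_k$ by an amount in $[b-2\delta,b]$. Each later step of the run adds exactly $b$ and lasts $\Gamma-b$. The first step in a run of steps S2 lowers $z_k$ by an amount in $[a,a+2\delta]$. Each later one lowers it by exactly $a$ and lasts $\Gamma+a$. Step S3 lowers $z_k$ by $\min\{z_k,\delta\}$ and ends with $e_k=0$. In particular, S2 and S3 keep $z_k\ge0$.

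Define $f(z)=z/a$ for $z\ge0$ and $f(z)=-z/b$ for $z<0$, the latter being $+\infty$ if $b=0$. By the choice of $\beta$,
\begin{equation}\label{window}
f\le\frac\Gamma{a+b}\ \text{ on }\mathcal J,\qquad f\ge\frac\Gamma{a+b}\ \text{ outside }\mathcal J.
\end{equation}
If $z_k^0\ge0$, the agent makes at most $f(z_k^0)$ steps S2. If $z_k^0<0$, then $b>0$, and at most $f(z_k^0)+2\delta/b+1$ steps S1 bring $z_k$ into $[0,b)$. These are followed by at most $b/a$ steps S2. In both cases, at most $a/\delta+3$ steps S3 then give $z_k=0$ and $e_k=0$. Thereafter the agent only follows, and $r_k(t)=\rho(t+c+d_k)$. Thus the pattern is reached at a time
\begin{equation}\label{time}
T\le T_c+(\Gamma+a)\max_kf(z_k^0)+L\Big(6+\frac a\delta+\frac ba+\frac{2\delta}b\Big),
\end{equation}
where $2\delta/b$ is omitted if $b=0$. Together with \eqref{window}, this proves ii).

iii) Let $m$ be the index finally used in \eqref{target}, let $x_k$ be the initial value of $\underline p_k^m$, and put $D'=\max_kx_k-\min_kx_k$. We first show that $D'\le D+\eta$.

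The points $\sigma_k(0)-d_k$ divide $\mathbb R/\Gamma\mathbb Z$ into gaps, each taken to include its forward end point. The longest gap has length $\Gamma-D$. For any index $n$, the final value of $\overline p^n_k-\underline p^n_k$ is $\Gamma$ minus the length of the gap containing $n\Gamma/M$. If $\Gamma-D\ge\Gamma/M$, a longest gap contains such a point, and $D'=D$. Otherwise $D'<\Gamma<D+\Gamma/M\le D+\eta$.

Before $t_k$, the agent makes $O(1)$ steps, where the constant depends on $T_c$. Each step changes \eqref{w} by $O(\delta)$ modulo $\Gamma$. Hence $z_k^0$ is congruent modulo $\Gamma$ to a number
\begin{equation}\label{zhat}
\hat z_k=x_k-c+O(\delta).
\end{equation}
Now $c=\min_jx_j+\beta D'-\eta$ and $\delta=o(\eta)$. For small $\delta$, therefore,
\begin{equation}\label{zrange}
-\beta D'\le\hat z_k\le(1-\beta)D'+2\eta.
\end{equation}
Either $\hat z_k=z_k^0$ or $\hat z_k\notin\mathcal J$. So \eqref{window} and \eqref{zrange} give
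\[
f(z_k^0)\le f(\hat z_k)\le\frac{D+\eta}{a+b}+\frac{2\eta}a=\frac{D+o(1)}{(G+H)\delta}.
\]
The last term of \eqref{time} is $O(1)$ by Lemma~\ref{loops}, and iii) follows.

iv) By Lemma~\ref{coords}, every agent moves forward, with $\dot s_k=1+O(\delta)$ and $|s_k(0)-\sigma_k(0)|\le2\delta$. The interval $[0,t]$ consists of at most $(1+O(\delta))t/\Gamma$ laps and at most two incomplete laps. Lemma~\ref{laps} gives
\[
-(H+o(1))\frac{\delta t}\Gamma-O(\delta)\le s_k(t)-\sigma_k(0)-t\le(G+o(1))\frac{\delta t}\Gamma+O(\delta)
\]
for all $k$ and $t\ge0$. Consequently,
\begin{equation}\label{speedlimit}
\spr(\pmb s(t)-\pmb d)\ge D-(G+H+o(1))\frac{\delta t}\Gamma-O(\delta).
\end{equation}
The left side vanishes at $t=T'$, which proves iv).
\end{proof}

\begin{remark}
The proofs of i) and ii) do not use the initial values of the stored numbers. Convergence therefore does not rest on a shared time origin or phase reference. A transmission delay known to the receiver is handled by adding it to the numbers received. Note also that \eqref{speedlimit} holds at all times, so it limits asymptotically convergent laws as well.
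\end{remark}

The slow loop weaves with heading errors of order $\sqrt\delta$. The next result shows that such errors cannot be avoided.

\begin{cor}\label{cor1}
For admissible motions whose heading errors are uniformly $o(\sqrt\delta)$, the bound \eqref{speedlimit} holds with $\kappa_T$ in place of $H$. This includes all motions that remain aligned. For fixed $D>0$, such motions need at least
\[
\frac{G+H}{G+\kappa_T}-o(1)
\]
times as long as the law of Theorem~\ref{main} to reduce the spread to $o(1)$. The fraction exceeds $1$ whenever $|\kappa|<U/3$ somewhere, and hence on every non-convex curve.
\end{cor}

\begin{proof}
Here $\dot y^2=o(\delta)$, so \eqref{lapid} gives $T_{\rm lap}\le\Gamma+(\kappa_T+o(1))\delta$. Use this bound in the proof of Theorem~\ref{main}~iv). Aligned states have $|\alpha|\le2U\delta$ by Lemma~\ref{coords}. Finally, $H>\kappa_T$ if $|\kappa|<U/3$ somewhere, and the curvature of a non-convex simple closed curve changes sign.
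\end{proof}

If continuity of the feedback matters more than speed, two changes to \eqref{old} give convergence from all aligned states. The first is to compare real-valued path parameters, as in coordinated path following \cite{yao}. The second is to clip $\zeta_k$ so that an agent never turns harder than the curve does at its tracking point.

\begin{thm}\label{static}
Let Assumption~\ref{as1} hold, let $\mathcal L$ be the Laplacian of a fixed connected undirected graph, and let $\delta,K_{\mathcal C},K>0$. For any pattern $\pmb d$, put $\pmb x=\pmb\sigma-\pmb d\in\mathbb R^N$ and apply $u_k=\kappa(\sigma_k)(1+\zeta_k)$, where
\[
\zeta_k=\max\{-1,\min\{0,g_k\}\},\qquad g_k=K_{\mathcal C}\frac{\langle e_k,\tau(\sigma_k)\rangle}{\delta^2-|e_k|^2}-K(\mathcal L\pmb x)_k.
\]
From all aligned initial states, the motion is admissible, $e_k\to0$, and $\sigma_j-\sigma_k\to d_j-d_k$.
\end{thm}

\begin{proof}
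The closed loop \eqref{aligned} is locally Lipschitz, and $|u_k|\le|\kappa(\sigma_k)|\le U$. With the logarithmic barrier of \cite{tee,hegde}, set
\[
\mathcal V=\frac{K_{\mathcal C}}2\sum_k\ln\frac{\delta^2}{\delta^2-|e_k|^2}+\frac K2\pmb x^T\mathcal L\pmb x.
\]
Then $\dot{\mathcal V}=-\sum_kg_k\zeta_k\le-\sum_k\zeta_k^2$. Identify states that differ by adding $\Gamma$ to all the $\sigma_k$. The sublevel sets of $\mathcal V$ are then compact subsets of $\{|e_k|<\delta\ \forall k\}$. Solutions thus exist for all time and are admissible. By LaSalle's principle \cite{khalil}, they approach an invariant set on which every $\zeta_k$ vanishes.

Along a solution in that set, $g_k\ge0$, $\dot\sigma_k=1$, and both $e_k$ and $\mathcal L\pmb x$ are constant. Average $g_k$ over a time $\Gamma$. Since $\oint\tau\,ds=0$, we obtain $(\mathcal L\pmb x)_k\le0$ for every $k$. These numbers sum to zero, so $\mathcal L\pmb x=\pmb0$ and the $x_k$ are equal. Then $\langle e_k,\tau(s)\rangle\ge0$ for all $s$. As $\tau$ takes every direction, $e_k=0$.
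\end{proof}

\section{Bounds on Separation and Feasible Initial Conditions}\label{sec5}
This section proves two further properties of the hybrid law in narrow corridors. The first concerns collisions, which were left open in \cite{hegde}.

\begin{thm}[Collision-Free Balancing]\label{collision}
In the setting of Theorem~\ref{main}, fix $N\ge2$, $T_c$ and $\gamma>0$, and let $d_k=k\Gamma/N$. Suppose that the agents are labelled in cyclic order, with
\[
\gamma_k:=\sigma_{k+1}(0)-\sigma_k(0)\ge\gamma,\qquad k=1,\dots,N,
\]
where $\sigma_{N+1}(0)=\sigma_1(0)+\Gamma$. Then, as $\delta\to0$, uniformly in $t\ge0$ and $j\ne k$,
\[
|r_j(t)-r_k(t)|\ge\min_{\gamma\le s'-s\le\Gamma-\gamma}|\rho(s')-\rho(s)|-o(1).
\]
The minimum is positive, so no collision occurs for sufficiently small $\delta$.
\end{thm}

\begin{proof}
Put $\xi_k=\sigma_k(0)-d_k$, with indices read cyclically. Then $\xi_k-\xi_{k+1}=\Gamma/N-\gamma_k<\Gamma/N$. Passing cyclically from a largest $\xi_k$ to a smallest takes at most $N-1$ moves, and each move descends by less than $\Gamma/N$. So the $\xi_k$ span an interval shorter than $\Gamma-\Gamma/N$, and all gaps inside that interval are shorter than $\Gamma/N$. The complementary gap on $\mathbb R/\Gamma\mathbb Z$ is thus the unique longest one.

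Once $M\ge N$, the numbers $x_k$ in the proof of Theorem~\ref{main}~iii) therefore differ from the $\xi_k$ by a common constant, and $D'<\Gamma-\Gamma/N$. Since $1-\beta\to H/(G+H)>0$, \eqref{zrange} shows that $\hat z_k\in\mathcal J$ for small $\delta$. By \eqref{zhat}, $z_k^0=x_k-c+O(\delta)$.

Define
\[
\Phi_t(z)=\begin{cases}\max\{z-at/\Gamma,\,0\},&z\ge0,\\ \min\{z+bt/\Gamma,\,0\},&z<0.\end{cases}
\]
Until agent $k$ is in place, all but $O(1)$ of its steps are repetitions of a single loop. Each of these $O(1/\delta)$ repetitions lasts $\Gamma+O(\delta)$ and moves $z_k$ towards zero by $a$ or by $b$. Every other step lasts $O(1)$ and changes \eqref{w} by $O(\delta)$. During a step begun at time $t'$, the agent stays within $o(1)$ of $\rho(\sigma_k(t')+t-t')$, by Lemma~\ref{loops}. Hence, uniformly in $t\ge0$,
\[
r_k(t)=\rho\big(t+c+d_k+\Phi_t(x_k-c)\big)+o(1).
\]
Cyclically consecutive arguments of $\rho$ differ by $\Gamma/N+\Phi_t(x_{k+1}-c)-\Phi_t(x_k-c)$. The map $\Phi_t$ is nondecreasing and $1$-Lipschitz, so this difference lies between $\Gamma/N$ and $\gamma_k$. Both are at least $\gamma$, which proves the bound. The minimum is positive because $\mathcal C$ is simple.
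\end{proof}

Aligned states have heading errors $O(\delta)$, whereas admissible motions can have errors of order $\sqrt\delta$. When the turn-rate limit has some slack, one initial turn covers the remaining states.

\begin{thm}[Feasible Initial Conditions]\label{kernel}
Let $U>\max|\kappa|$ and let $\delta$ be sufficiently small. Suppose that each agent starts in a state from which some forward admissible motion exists. Then the control $u_k=-U\sgn\alpha_k$ brings it to an aligned state in time $O(\sqrt\delta)$ without leaving $\mathcal B_\delta$. Theorem~\ref{main} remains true if this turn precedes the first step, and $s_k(0)$ replaces $\sigma_k(0)$ in $D$ and in the agreement rule. From all other initial conditions, no admissible motion reaches a pattern.
\end{thm}

\begin{proof}
Choose $\delta_0,c_0>0$ such that \eqref{frenet} is valid in $\mathcal B_{\delta_0}$ and $|\kappa\dot s|\le U-c_0$ there. Fix a forward admissible motion of one agent, with control $u$. If $\alpha(0)=0$, the state is already aligned. By reflection, we may assume $\alpha(0)>0$.

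Consider any state of this motion with $\alpha\ge0$. From it, the control $-U$ gives $\dot\alpha\le-c_0$. It therefore makes $\alpha$ vanish after a time $t^*\le\alpha/c_0=O(\sqrt\delta)$, before the agent can leave $\mathcal B_{\delta_0}$. By the implicit function theorem, $t^*$ is a $C^1$ function of $(r,\theta)$. The turn ends at
\[
\theta^*=\theta-Ut^*,\qquad r^*=r+\frac iU\big({\rm e}^{i\theta^*}-{\rm e}^{i\theta}\big).
\]
Let $F=y(r^*)$, so that $y\le F\le y+t^*$. The gradient of $y$ at $r^*$ is $i{\rm e}^{i\theta^*}$, because the heading error vanishes there. Along the fixed motion, while $\alpha>0$, we thus have almost everywhere
\[
\dot F=\Big\langle i{\rm e}^{i\theta^*},\Big(1+\frac uU\Big){\rm e}^{i\theta}-\frac{\dot\theta^*}U{\rm e}^{i\theta^*}\Big\rangle=\Big(1+\frac uU\Big)\sin(Ut^*)\ge0.
\]
If $\alpha$ first vanishes at a time $t_1$, then $F(0)\le F(t_1)=y(t_1)<\delta$. If it never vanishes, then $\liminf_{t\to\infty}\alpha=0$ because $y$ is bounded, and so $\sup_tF\le\delta$. In this case $F$ is not constant, since otherwise $u=-U$ a.e.\ and $\alpha$ would vanish. Hence $F(0)<\delta$ again.

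During the initial turn, $y$ increases from $y(0)$ to $F(0)$. The turn therefore stays in $\mathcal B_\delta$, and it ends in an aligned state with $\sigma=s$. It changes $s-t$ by $O(\delta^{3/2})$, so the proof of Theorem~\ref{main} is unaffected. Finally, a motion that reaches a pattern eventually has $\cos\alpha=1$. If it is admissible, it is forward by Lemma~\ref{coords}.
\end{proof}

\section{Illustrative Examples}\label{sec6}
Let $T^*$ be the infimum of the times at which admissible motions reach the pattern. For fixed $D>0$, Theorem~\ref{main} gives $T^*\sim\Gamma D/((G+H)\delta)$ as $\delta\to0$. The following cases are evaluated directly from \eqref{GH}.
\begin{itemize}
\item For a circle of radius $R$,
\[
T^*\sim\frac{DR}\delta\times\begin{cases}1,&UR=1,\\ 1/2,&1<UR\le3,\\ 3/(3+UR),&UR\ge3.\end{cases}
\]
Any fixed slack in the turn rate halves the leading term, since agents can then gain phase as well as lose it. Further slack does not improve the leading term until $UR=3$, where weaving begins to pay.

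\item For a convex curve with $U\ge3\max|\kappa|$, we have $G=\kappa_T=2\pi$ and $H=U\Gamma/3$. The ratio in Corollary~\ref{cor1} is $\frac12+U\Gamma/(12\pi)$. The cost of remaining aligned is thus unbounded as $U$ grows.

\item The polar rose used in \cite{hegde} is non-convex and has no tight arcs. So $G=\kappa_T<H$ for every $U\ge\max|\kappa|$, and the slow loop weaves near each inflection point.
\end{itemize}

\section{Conclusion and Further Remarks}\label{sec7}
From aligned initial states, and under Assumptions~\ref{as1} and~\ref{as2}, unit-speed agents can form any pattern on a simple closed $C^3$ curve in finite time, inside a corridor of any width. As the corridor narrows, the least possible time is governed by the two quantities $G$ and $H$, and a distributed law attains it to leading order.

The minimum time for a corridor of fixed width remains open. The hybrid law uses stored maneuvers and messages of $O(\delta^{-1/2})$ numbers, and its analysis assumes the exact model \eqref{model}. We have not treated disturbances or unknown delays, and collision avoidance is proved only in the setting of Theorem~\ref{collision}. It would be useful to know whether a continuous feedback exchanging one number per link can attain the same constant.

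\end{document}
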